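# ON THE SMOOTHING EFFECT OF REGRESSORS ON THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

The unsmoothed bootstrap estimates the variance of a sample median with relative error $n^{-1/4}$, and a nonnegative kernel reduces this to $n^{-2/5}$. We show that in $L^1$ regression the regressors can do the work of the kernel. The model has independent, identically distributed errors whose density is smooth and positive at the median, an intercept, and $d-1$ independent continuous sub-Gaussian covariates, where $d/\log n\to\infty$. For $d\le n^{(1/2)-\delta}$, the ordinary residual bootstrap estimates the variance of a slope with relative error of precise order $(nd)^{-1/4}+(d/n)^{1/2}$. Its accuracy therefore improves as regressors are added, until it reaches $n^{-1/3}$. If the zero residuals are discarded and the error density has zero derivative at the median, then for $d\le n^{(2/3)-\delta}$ the second term is replaced by one of order at most $d/n$. The rate $n^{-2/5}$ is then attained, with no smoothing, when $d$ is of size $n^{3/5}$. We give the limit laws with their constants.

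*AMS subject classifications.* Primary 62G09; secondary 62J05, 62E20.

*Key words and phrases.* Bandwidth, bootstrap, increasing dimension, $L^1$ regression, local limit theorem, smoothing, variance estimation.

## 1. Introduction.

Hall, DiCiccio and Romano (1989) argued that the bootstrap needs smoothing when the quantity being estimated depends on local properties of a distribution. They named $L^1$ regression as an example and worked out the simplest case, the variance of a sample quantile. There the unsmoothed bootstrap has relative error of precise order $n^{-1/4}$ [Hall and Martin (1988)], while resampling from a nonnegative kernel estimate gives $n^{-2/5}$. De Angelis, Hall and Young (1993) found the same two rates for distribution estimation in $L^1$ regression with a fixed number of coefficients.

We ask whether the quantile remains representative when the number $d$ of coefficients is large. Work on the residual bootstrap in growing dimension has concerned consistency and its failure; see Bickel and Freedman (1983), Mammen (1989) and El Karoui and Purdom (2018). The last of these shows, for $L^1$ regression among other methods, that performance is poor when $d$ is proportional to $n$. One might expect each added regressor to make the rate $n^{-1/4}$ a little worse.

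Over a wide range the opposite is true. We assume identically distributed errors with a smooth density $f$, and independent continuous sub-Gaussian covariates. Under these conditions the unsmoothed bootstrap behaves like a Gaussian kernel estimator of $f(0)$ whose bandwidths are the standard errors of the fitted values. These are of size $(d/n)^{1/2}$, so the regressors widen a window that is much too narrow when $d$ is fixed. Provided $d/\log n\to\infty$, the limit law of Hall and Martin holds for the variance of a slope with $n$ replaced by $nd$, apart from a bias.

For the ordinary bootstrap and $d\le n^{(1/2)-\delta}$, the bias is $-(8d/\pi n)^{1/2}$. The rate is better than $n^{-1/4}$ throughout this range, and its best value is $n^{-1/3}$. The bias comes from the $d$ residuals that are exactly zero. If these are discarded and $f'(0)=0$, the bias is of order at most $d/n$ for $d\le n^{(2/3)-\delta}$, and the rate $n^{-2/5}$ is attained when $d\asymp n^{3/5}$. We know of no earlier result giving a rate better than $n^{-1/4}$ for the unsmoothed residual bootstrap in this problem.

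Several ingredients have precedents. Zhu (2018) views bootstrap standard errors for quantiles as implicit density estimates. Brown and Wang (2005) deliberately smooth an estimating equation by the normal approximation to the estimator's distribution. That estimation error acts on residuals like added Gaussian noise is central to El Karoui, Bean, Bickel, Lim and Yu (2013). Zero residuals were discarded in scale estimation by Hill and Holland (1977).

Our proof starts from the exact density of Koenker and Bassett (1978), to which Portnoy (2012) applied a local limit theorem and the Cauchy–Binet formula for fixed $d$ and smooth errors. Here the resampled errors are discrete and $d$ may exceed $n^{1/2}$. The main new step is a transformation of the estimator whose distribution is nearly the same for the true errors as for the resampled ones.

Section 2 defines the estimators, Section 3 states the results and Section 4 contains the proofs.

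## 2. The residual bootstrap.

Consider the model
$$Y_i=x_i^T\beta+\varepsilon_i,\qquad x_i=(1,z_{i2},\dots,z_{id})^T,\qquad 1\le i\le n,$$
where $d=d(n)\ge2$. Let $X$ have rows $x_i^T$, and let $\hat\beta$ minimize $\sum|Y_i-x_i^Tb|$. Write $\Sigma(G)$ for the exact covariance matrix of $\hat\beta$, given $X$, when the errors are drawn independently from $G$. It does not depend on $\beta$. Because the model has an intercept, it is also unchanged when $G$ is translated. We wish to estimate $\Sigma(F)$, where $F$ is the true error distribution.

Under the conditions below, with probability 1 the fit is unique and exactly $d$ of the residuals $\hat\varepsilon_i=Y_i-x_i^T\hat\beta$ vanish. Let $\hat F$ be the empirical distribution of all $n$ residuals, and $\tilde F$ that of the $n-d$ nonzero ones. The ordinary residual bootstrap estimate is $\Sigma(\hat F)$, and we also study $\Sigma(\tilde F)$. Both hold the design fixed, and neither involves a smoothing parameter.

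The asymptotic covariance matrix of $\hat\beta$, and the corresponding standard errors of the fitted values, are
$$\Omega=\{4f(0)^2X^TX\}^{-1},\qquad h_i=(x_i^T\Omega x_i)^{1/2}.$$
Put $u_i=(X^TX)^{-1/2}x_i$, so that $\sum u_iu_i^T=I$. Let $\phi_s$ be the $N(0,s^2)$ density, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the Frobenius norm.

## 3. Results.

We assume that the $z_{ij}$ are independent draws from a fixed sub-Gaussian distribution with mean 0, variance 1 and bounded density. The errors are independent of them and are drawn independently from a fixed distribution $F$ with density $f$. We require that $F(0)=\frac12$, that $f(0)>0$, that $f$ have two continuous derivatives near 0, and that $E|\varepsilon_1|^\nu<\infty$ for some $\nu>0$.

Fix $\delta>0$. We treat two cases together.

*Case I.* $F^*=\hat F$, $d\le n^{(1/2)-\delta}$ and $\eta=(nd)^{-1/4}+(d/n)^{1/2}$.

*Case II.* $F^*=\tilde F$, $f'(0)=0$, $d\le n^{(2/3)-\delta}$ and $\eta=(nd)^{-1/4}+d/n$.

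Case II covers symmetric errors. Our first theorem identifies the kernel estimator that the bootstrap implicitly computes.

**THEOREM 3.1.** *In either case, put $\Delta_i=f(0)^{-1}\int\phi_{h_i}\,d(F^*-F)$. Then*
$$\Omega^{-1/2}\{\Sigma(F^*)-\Sigma(F)\}\Omega^{-1/2}=-2\sum_{i=1}^n\Delta_iu_iu_i^T+R,\tag{3.1}$$
*where $\|R\|=o_p(d^{1/2}\eta)$. Furthermore, $\|\Omega^{-1/2}\Sigma(F)\Omega^{-1/2}-I\|=o_p(1)$.*

Now let $\sigma^2(G)$ denote either the variance $\Sigma(G)_{22}$ of a slope, or the average variance $n^{-1}\sum x_i^T\Sigma(G)x_i$ of the fitted values.

**THEOREM 3.2.** *Suppose also that $d/\log n\to\infty$. In Case I,*
$$\frac{\sigma^2(\hat F)}{\sigma^2(F)}-1=2\pi^{-1/4}(nd)^{-1/4}N-\Big(\frac{8d}{\pi n}\Big)^{1/2}+o_p(\eta),\tag{3.2}$$
*and in Case II,*
$$\frac{\sigma^2(\tilde F)}{\sigma^2(F)}-1=2\pi^{-1/4}(nd)^{-1/4}N-\Big\{2+\frac{f''(0)}{4f(0)^3}\Big\}\frac dn+o_p(\eta),\tag{3.3}$$
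*where $N$ is asymptotically $N(0,1)$.*

Neither constant in (3.2) depends on the distribution of the errors or of the covariates. Putting $d=1$ formally in the first term gives the limit law of Hall and Martin (1988) for the median. The two terms balance when $d\asymp n^{1/3}$, and the relative error is then of precise order $n^{-1/3}$. For larger $d$ the bias dominates, and the bootstrap underestimates the variance with probability tending to 1. This agrees in direction with the findings of El Karoui and Purdom (2018) for $d$ proportional to $n$.

In (3.3), taking $d\sim Cn^{3/5}$ gives a nondegenerate normal limit at rate $n^{-2/5}$. The bandwidths $h_i$ are then of size $n^{-1/5}$, as prescribed by Hall, DiCiccio and Romano (1989) for a second-order kernel. The coefficient in braces equals $2-\pi/2$ for normal errors and vanishes for logistic errors.

The average variance of the fitted values is invariant under nonsingular affine transformations of the covariates. That version of Theorem 3.2 therefore also covers correlated covariates obtained by such transformations. Our proof bounds $\|R\|$ by $(d^{1/2}\eta)^{3/2}$ times a power of $\log n$. Hence, if $d\le n^{(1/5)-\delta}$, Theorem 3.2 extends to any linear combination of the coefficients, including the intercept. We make no claim about discrete covariates, heteroscedastic errors or quantiles other than the median.

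## 4. Technical details.

Put $h=(d/n)^{1/2}$, $\rho=d^{1/2}\eta$ and $r=d^{1/2}\log n$. In both cases, for some $c>0$,
$$(nh)^{-1/2}+h^2\le\eta,\qquad h\le\rho^2,\qquad \rho=n^{1/2}h\eta=O(n^{-c}).\tag{4.1}$$
We write $p\lesssim q$, or $p=\tilde O(q)$, if $|p|\le(\log n)^Cq$ for a constant $C$ and all large $n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

Rescale the errors so that $2f(0)=1$, and replace $x_i$ by $u_i$. Then $X^TX=\Omega=I$ and $h_i^2=\ell_i\equiv|x_i|^2$. Write $\hat b=\hat\beta-\beta$, and let $v$ satisfy $Xv=(1,\dots,1)^T$, so that $|v|=n^{1/2}$. The letter $H$ denotes a set of $d$ indices, and $X_H$ the corresponding square submatrix of $X$. The vector $Z$ is $N(0,I_d)$, with density $\phi$.

**LEMMA 4.1.** *With probability tending to 1, the following hold.*

(i) *Every $X_H$ is nonsingular, and the fit is unique for every vector of responses.*

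(ii) *$h^2\lesssim\ell_i$ for all $i$, and $|X_H\theta|\lesssim h|\theta|$ for all $H$ and $\theta$.*

(iii) *For every $H$, with $\xi=X\theta$,*
$$\int_{\operatorname{dist}(\theta,\pi\mathbb Zv)>r}\exp\Big(-\tfrac14\sum_{i\notin H}\sin^2\xi_i\Big)\prod_{i\in H}\min(1,n^5\xi_i^{-2})\,d\theta\le n^{-d}.$$

*If $d/\log n\to\infty$, then also $\max_i|\ell_i/h^2-1|\to0$ in probability.*

PROOF. In this proof $X$ denotes the original design.

A nonzero polynomial in the covariates vanishes with probability 0. So almost surely every $X_H$ is nonsingular, and no sum $\sum_{i\notin J}\pm x_i$ lies in the span of $\{x_j:j\in J\}$ when $|J|=d-1$. Every $w\in[-1,1]^n$ with $X^Tw=0$ therefore has at least $d$ coordinates in $(-1,1)$. Take $w$ to solve the dual linear program. All minimizers have zero residuals at those coordinates, which proves (i).

Standard bounds for sub-Gaussian matrices [Vershynin (2018), Theorems 4.6.1 and 4.4.5], with a union bound over $H$, give
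$$\|n^{-1}X^TX-I\|_{\rm op}=o_p(1),\qquad \max_H\|X_H\|_{\rm op}^2=O_p(d\log n).\tag{4.2}$$
We always have $|x_i|^2\ge1$. When $d/\log n\to\infty$, Bernstein's inequality shows that $\max_i||x_i|^2/d-1|=o_p(1)$. This proves (ii) and the last assertion.

For (iii), write $\theta=(\theta_0,\theta_1)$, where $\theta_0$ multiplies the intercept, and let $D$ be the distance from $\theta$ to $\pi\mathbb Z\times\{0\}$. The characteristic function of $z_{ij}$ at $s$ has modulus at most $\exp\{-c\min(s^2,1)\}$, so $E\sin^2\xi_i\ge c\min(|\theta_1|^2,1)$. Also $(E\sin^2\xi_i)^{1/2}\ge|\sin\theta_0|-|\theta_1|$. Together these give $E\sin^2\xi_i\ge c\min(D^2,1)$.

Let $I_H$ be the integral in (iii), taken in the original coordinates over $D^2>r^2/2n$. Conditioning on $X_H$, we find that
$$E(|\det X_H|\,I_H)\le(4n^{5/2})^d\exp(-cr^2).$$
Next, $|\det X_H|$ is the product of the distances of each column from the span of the earlier columns. The first factor is $d^{1/2}$. Each later one is at least the absolute value of a variable with conditional density $O(d^{1/2})$. Hence $E|\det X_H|^{-1/2}\le n^d$.

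By Markov's inequality and a union bound, with probability tending to 1 we have $|\det X_H|\ge n^{-6d}$ and $I_H\le\exp(-cr^2/2)$ for all $H$. By (4.2), the rescaled region of integration lies in $D^2>r^2/2n$, and the Jacobian is at most $(2n)^{d/2}$. This gives (iii). □

From now on we fix a design satisfying (i)–(iii). Note that $\ell_i\lesssim h^2$ and $|X^Tw|\le|w|$, and that $|X^Tw|\lesssim h|w|$ if $w$ has at most $2d$ nonzero entries. If $t=Xb$ with $|b|\le3r$, then
$$\sum_{i\in H}t_i^2\lesssim dh^2\ \text{ for all }H,\qquad |t_i|\lesssim h\ \text{ for all but }d\text{ indices}.\tag{4.3}$$
Treating those $d$ indices separately, we see that
$$|w_i|\lesssim|t_i|\{h^2+\min(t_i^2,1)\}\ \text{ for all }i\quad\Longrightarrow\quad |X^Tw|\lesssim\rho,\quad \sum|w_i|\lesssim dh.\tag{4.4}$$
We shall also use a consequence of Gaussian concentration. If $W$ is real or complex valued with Lipschitz constant $L\le1$, then
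$$Ee^{W(Z)-EW(Z)}=1+O(L^2),\qquad E|e^{W(Z)-EW(Z)}-1|^2=O(L^2).\tag{4.5}$$

Our next lemma is a local limit theorem. Put $S(t)=t^{-1}\sinh t$.

**LEMMA 4.2.** *Let $t=Xb$ with $|b|\le3r$, and let $\max|\gamma_i|\lesssim h\eta$. Let $U_1,\dots,U_n$ be independent. For $i\notin H$ suppose $P(U_i=s)=e^{-s\gamma_i}/(2\cosh\gamma_i)$, $s=\pm1$. For $i\in H$ suppose $U_i$ has density $k_i(u)=e^{t_iu}/\{2S(t_i)\}$ on $[-1,1]$. Define the density of $\sum U_ix_i$ at 0 by*
$$p_H=|\det X_H|^{-1}E\prod_{i\in H}k_i(w_i),\qquad w=-X_H^{-T}\sum_{i\notin H}U_ix_i.$$
*Then, uniformly,*
$$p_H=(2\pi)^{-d/2}\exp\Big(\tfrac13\sum_{i\in H}\ell_i-\tfrac14\sum_{i=1}^n\ell_i^2\Big)\{1+\tilde O(\rho^2)\}.$$

PROOF. Put $\zeta=n^{-3}$. The indicator of $[-1,1]$ lies between the two functions obtained by convolving the indicator of $[-\lambda,\lambda]$, for $\lambda=1\pm\zeta$, with the uniform density on $[-\zeta,\zeta]$. Substituting either function in $k_i$ changes the product of the normalizing constants by a factor $1+O(n^{-1})$, since $|t_i|\le n$. It suffices to prove the lemma for these modified densities. For them,
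$$p_H=(2\pi)^{-d}\int\prod_i\chi_i(\xi_i)\,d\theta,\qquad \xi=X\theta,$$
where $\chi_i$ is the characteristic function of $U_i$. The asserted value of the integral is $(2\pi)^{d/2}\exp\{\tilde O(dh^2)\}$, and we measure errors relative to it.

For $i\notin H$ we have $|\chi_i(s)|^2=1-\operatorname{sech}^2\gamma_i\,\sin^2s$. By (4.3), for any integer $k$ and $|\theta'|\le r$,
$$\prod_{i\notin H}|\chi_i(\xi_i)|\le\exp\{-\tfrac12|\theta'|^2+\tilde O(dh^2)\}\qquad\text{at }\theta=k\pi v+\theta'.\tag{4.6}$$
For $i\in H$, with $\iota=\sqrt{-1}$, the function $\chi_i(s)$ is the product of the ratios $S\{\alpha(t_i+\iota s)\}/S(\alpha t_i)$ for $\alpha=\lambda$ and $\alpha=\zeta$. Since $|S(x+\iota y)/S(x)|\le(|x|+|\sin y|)/|y|$,
$$|\chi_i(s)|\le\min\{1,\ (|t_i|+2|\sin\lambda s|)/|s|,\ n^5s^{-2}\}.\tag{4.7}$$
By Lemma 4.1(iii), points further than $r$ from $\pi\mathbb Zv$ contribute a relative error $O(n^{-1})$.

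Next take $\theta=k\pi v+\theta'$ with $k\ne0$ and $|\theta'|\le r$. By (4.3), at least $m=\max(2,d/2)$ indices $i\in H$ satisfy $|t_i|+|x_i^T\theta'|\lesssim h$. For these, (4.7) gives $|\chi_i|\le\min(|k|^{-1},h')$ with $h'\lesssim h$. Sum over $k$ and use (4.6). The relative contribution is at most $Ce^d(h')^{m-1}\lesssim h\le\rho^2$.

There remains the ball $|\theta|\le r$. By (4.6), the part of it on which $\max|\xi_i|>\frac12$ contributes at most
$$2n\exp\{\tilde O(dh^2)-(8\max\ell_i)^{-1}\}.$$
This is negligible, because $dh^2\le\rho^2h^{-2}$.

Call the rest of the ball $\mathcal C$. It is convex and symmetric, and $P(Z\notin\mathcal C)$ is negligible. On $\mathcal C$ the integrand equals $\exp\{-\frac12|\theta|^2+W(\theta)\}$, where
$$W(\theta)=\sum W_i(\xi_i),\qquad W_i(s)=\log\chi_i(s)+\tfrac12s^2.$$
Since $|U_i|\le1+2\zeta$, the derivatives of $W_i$ of each order are uniformly bounded for $|s|\le\frac12$. Moreover,
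$$|W_i'(s)|\le C(|\gamma_i|+|s|^3)\quad(i\notin H),\qquad |W_i'(s)|\le C(|t_i|+|s|)\quad(i\in H).$$
By (4.1), (4.3) and (4.4), $|\nabla W|\lesssim\rho$ on $\mathcal C$. Extend the real and imaginary parts of $W$ to $\mathbb R^d$ with the same Lipschitz bound, and apply (4.5). The integral over $\mathcal C$ is
$$(2\pi)^{d/2}\exp[E\{W(Z);Z\in\mathcal C\}]\{1+\tilde O(\rho^2)\}.$$

By symmetry, only the even part $\log|\chi_i(s)|+\frac12s^2$ of $W_i$ contributes to the expectation. It equals
$$-\tfrac1{12}s^4+O(s^6+\gamma_i^2)\quad(i\notin H),\qquad \tfrac13s^2+O\{(t_i^2+\zeta)s^2+s^4\}\quad(i\in H).$$
As $x_i^TZ$ is $N(0,\ell_i)$, the expectation is $\frac13\sum_H\ell_i-\frac14\sum_i\ell_i^2+\tilde O(dh^4+\rho^2)$. Finally, $dh^4\le\rho^2$. □

The variance of a sample quantile is tractable because $F(\hat\xi_p)$ has a distribution free of $F$. We now construct an approximate analogue in regression. The error bound involves no derivative of the error distribution, which will allow us to pass to discrete distributions.

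Suppose the errors have distribution function $G=\frac12(1+\tanh A)$, where $A(t)=t+\gamma(t)$. Put
$$\mu(t)=\int_0^t\frac{\tanh u}{u}\,du,\qquad \Psi(b)=\sum_{i=1}^ne^{\ell_i/3}\mu\{A(x_i^Tb)\}\,x_i,\qquad \mathcal B=\{y:|y|\le2r\}.$$

**LEMMA 4.3.** *Suppose $\gamma$ is smooth, $A'>0$ and $\sup|\gamma|\lesssim h\eta$, and put $V=\Psi(\hat b)$. Then $P(V\notin\mathcal B)$ is negligible. When $V\in\mathcal B$ we have $|\hat b|\le3r$ and $|\hat b-V|\lesssim\rho$. There is a probability density $q_0$ on $\mathcal B$, depending only on $X$, such that the density $q$ of $V$ satisfies*
$$q=q_0\{1+\tilde O(\rho^2)\}\ \text{ on }\mathcal B,\qquad \int_{\mathcal B}(q/\phi-1)^2\phi\lesssim\rho^2.\tag{4.8}$$

PROOF. Put $L(b)=\sum(|\varepsilon_i-x_i^Tb|-|\varepsilon_i|)$ and $t=Xb$. For $|b|=r$, (4.3) gives
$$EL(b)=\sum\int_0^{t_i}\tanh A\ \ge\ \sum\log\cosh t_i-\tilde O(\rho r)\ \ge\ r^2/3.$$
The symmetrization and contraction inequalities [Ledoux and Talagrand (1991), Theorem 4.12] give $E\sup_{|b|\le r}|L-EL|\le4rd^{1/2}$. Changing $\varepsilon_i$ alters this supremum by at most $2r\ell_i^{1/2}$, and $\sum\ell_i=d$. By the bounded differences inequality, the supremum exceeds $r^2/4$ with probability at most $\exp(-c\log^2n)$. Since $L$ is convex and $L(0)=0$, the probability that $|\hat b|>r$ is negligible.

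Write $\gamma_i=\gamma(t_i)$, $A_i=A(t_i)$ and $\kappa_i(u)=e^{\ell_i/3}\mu(u)-u$. Then $\kappa_i(0)=0$ and $|\kappa_i'(u)|\lesssim h^2+\min(u^2,1)$. By (4.4), for $|b|\le3r$,
$$\Psi(b)-b=\sum\{\gamma_i+\kappa_i(A_i)\}x_i=\tilde O(\rho).\tag{4.9}$$
The map $\Psi$ is the gradient of a superlinear convex function with positive definite Hessian, so it is a diffeomorphism of $\mathbb R^d$. Since $b^T\Psi(b)/|b|$ increases along rays, (4.9) shows that $\Psi^{-1}(\mathcal B)$ lies in $|b|\le3r$. This proves the first two assertions.

The fit interpolates the observations in $H$ exactly when the signs $s_i$ of the other residuals satisfy
$$\sum_{i\notin H}s_ix_i+\sum_{i\in H}w_ix_i=0\qquad\text{for some }w\in[-1,1]^d.\tag{4.10}$$
So, as in Koenker and Bassett (1978), the density of $\hat b$ at $b$ is
$$\sum_H|\det X_H|\prod_{i\in H}G'(t_i)\,P\{\text{(4.10) holds}\},$$
where the $s_i$ are independent and $P(s_i=s)=e^{-sA_i}/(2\cosh A_i)$.

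Under (4.10) we have $-\sum_{i\notin H}s_it_i=\sum_{i\in H}w_it_i$. The probability of (4.10) therefore equals
$$|\det X_H|\,p_H\prod_{i\in H}2S(t_i)\prod_{i\notin H}\frac{\cosh\gamma_i}{\cosh A_i},$$
with $p_H$ as in Lemma 4.2. Now $2G'=A'\operatorname{sech}^2A$ and $S/\cosh=\mu'$. Also $\sum\log\cosh\gamma_i\lesssim\rho^2$ and, since $|(\log S)'(u)|\le|u|$,
$$\sum_{i\in H}|\log S(t_i)-\log S(A_i)|\lesssim dh\cdot h\eta\le\rho^2.$$
By Lemma 4.2, the density of $\hat b$ at $|b|\le3r$ is
$$C_n\prod_{i=1}^n\operatorname{sech}A_i\ \sum_H(\det X_H)^2\prod_{i\in H}e^{\ell_i/3}\mu'(A_i)A'(t_i)\ \{1+\tilde O(\rho^2)\},$$
where $C_n$ depends only on $X$. By the Cauchy–Binet formula, the sum over $H$ is exactly the Jacobian of $\Psi$. Hence, for $y=\Psi(b)\in\mathcal B$,
$$q(y)=C_n\exp\Big(-\sum\log\cosh A_i\Big)\{1+\tilde O(\rho^2)\}.$$

Taylor expansion and (4.9) give
$$\sum\log\cosh A_i=\sum(\log\cosh t_i+\gamma_i\tanh t_i)+\tilde O(\rho^2),$$
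$$\tfrac12|y|^2=\sum\big[\tfrac12t_i^2+t_i\{\gamma_i+\kappa_i(A_i)\}\big]+\tilde O(\rho^2).$$
By (4.4), both $\sum\gamma_i(\tanh t_i-t_i)$ and $\sum t_i\{\kappa_i(A_i)-\kappa_i(t_i)\}$ are $\tilde O(h\eta\cdot dh)=\tilde O(\rho^2)$. Therefore
$$\sum\log\cosh A_i=\tfrac12|y|^2+Q(b)+\tilde O(\rho^2),\qquad Q(b)\equiv\sum\{\log\cosh t_i-\tfrac12t_i^2-t_i\kappa_i(t_i)\}.$$
The function $Q$ does not involve $G$. By (4.4), $|\nabla Q|\lesssim\rho$ on $|b|\le3r$, so $Q(b)=Q(y)+\tilde O(\rho^2)$.

Let $q_0$ be the probability density on $\mathcal B$ proportional to $\phi e^{-Q}$. The first part of (4.8) follows because $P(V\notin\mathcal B)$ is negligible. The second follows from (4.5), applied to a Lipschitz extension of $-Q$. □

Put $a=(\log n)\max\ell_i^{1/2}$, so that $a\lesssim h$. Call a distribution $G$ *regular* if $\int|t|^\nu dG\le n$, if $|2G(0)-1|\lesssim h^2$, and if every interval $I\subseteq[-2a,2a]$, of length $|I|$, satisfies
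$$\big|2G(I)-|I|\big|\lesssim h\eta\{(|I|/h)^{1/2}+\rho^{1/2}+1(0\in I)\}.\tag{4.11}$$
A regular distribution may be discrete.

**LEMMA 4.4.** *If $G$ and $G^*$ are regular then, in Frobenius norm, $\Sigma(G)=I+\tilde O(\rho)$ and*
$$\Sigma(G^*)-\Sigma(G)=-4\sum_{i=1}^nx_ix_i^T\int\phi_{h_i}\,d(G^*-G)+\tilde O(\rho^{3/2}).\tag{4.12}$$
*If also $G(0)=\frac12$ then, under $G$,*
$$P(\max|x_i^T\hat b|>a)\to0,\qquad v^T\hat b=O_p(n^{1/2}),\qquad |\hat b|^2=d+O_p(d^{1/2}).\tag{4.13}$$

PROOF. We first bound moments. Fix an integer $k\ge4/\nu$, and let $\varepsilon_{(k)}$ be the $k$th largest absolute error. With $t=X\hat b$,
$$0\ge L(\hat b)\ge\sum|t_i|-2k\max|t_i|-2n\varepsilon_{(k)}\ge\tfrac12|\hat b|-2n\varepsilon_{(k)}.$$
Since $E\varepsilon_{(k)}^{k\nu}\le(nE|\varepsilon_1|^\nu)^k$, we have $E|\hat b|^4\le n^C$. Events of negligible probability may therefore be ignored in computing covariances. The same bound and Lemma 4.1(i) show that $\hat b$ is a continuous function of the errors.

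Next we reduce to the setting of Lemma 4.3. On $[-2a,2a]$ put $\gamma(t)=\operatorname{artanh}\{2G(t)-1\}-t$. There $|2G-1|\lesssim h$. Hence $|\gamma(0)|\lesssim h^2$, and the increment of $\gamma$ over $I$ obeys the bound in (4.11). Let $\bar t$ be the point of $[-a,a]$ nearest to $t$, and put
$$\gamma_\infty(t)=\gamma\{\bar t-\gamma(0)\}-\gamma(0),\qquad \gamma_m=\gamma_\infty*\phi_{1/m}\quad(m\ge n^2).$$
Define $G_m(t)=\frac12[1+\tanh\{t+\gamma_m(t)\}]$ for $m\le\infty$.

For finite $m$, Lemma 4.3 applies to $G_m$, uniformly in $m$. By (4.8), the Cauchy–Schwarz inequality and $|\hat b-V|\le1$, the event $\max|x_i^T\hat b|>a/2$ has negligible probability, and (4.13) holds.

Couple all the error distributions by the quantile transform. Letting $m\to\infty$ shows that these conclusions hold under $G_\infty$, and that $\Sigma(G_m)\to\Sigma(G_\infty)$. Now $G_\infty$ agrees on $[-a,a]$ with the translate of $G$ by $\gamma(0)$. The two corresponding criteria $L$ therefore coincide on $\{b:\max|x_i^Tb|<a\}$. By convexity and uniqueness, their minimizers agree except with negligible probability. Thus $\Sigma(G)-\Sigma(G_\infty)$ is negligible, and (4.13) holds under $G$ when $\gamma(0)=0$. It remains to expand $\Sigma(G_m)$, uniformly in finite $m$.

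Work on the event $V\in\mathcal B$. Put $\gamma^\circ(s)=\{\gamma(s)-\gamma(0)\}1(|s|\le a)$, and write
$$\hat b=V-D(V)+\mathcal E,\qquad D(y)=\sum\{\gamma^\circ(x_i^Ty)+\kappa_i(x_i^Ty)\}x_i.$$
By (4.4), $|D|\lesssim\rho$ on $\mathcal B$. We claim that
$$E(|\mathcal E|^2;V\in\mathcal B)\lesssim\rho^3.\tag{4.14}$$

To see this, let $t=X\hat b$ and $\tau=XV$, and compare $D(V)$ with (4.9). The vector with entries $t_i+\gamma_m(t_i)-\tau_i$ has norm $\tilde O(\rho)$. The relevant values of $\kappa_i'$ are bounded, and are $\tilde O(h^2)$ for all but $2d$ indices. So the terms in $\kappa_i$ contribute $\tilde O(h\rho)$ to $\mathcal E$.

For the other terms, choose a nonrandom $\lambda\lesssim h\rho$ exceeding $\max|t_i-\tau_i|+|\gamma(0)|+n^{-1}$. If $3\lambda<|\tau_i|\le a/2$, the increment bound gives
$$|\gamma_m(t_i)-\gamma^\circ(\tau_i)|\lesssim h\eta\rho^{1/2}.$$
Otherwise the difference is $\tilde O(h\eta)$. By (4.8) and $h^2\lesssim\ell_i$, the latter case has probability $\tilde O(\rho)$. The expected sum of squared differences is therefore $\tilde O(nh^2\eta^2\rho)=\tilde O(\rho^3)$, which proves (4.14).

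Let $B$ be symmetric with $\|B\|=1$. The variables $Z^TBZ-\operatorname{tr}B$ and $|BZ|$ have bounded fourth moments. By (4.8) and (4.14), $|E\hat b|\lesssim\rho$ and
$$\operatorname{tr}\{B\Sigma(G_m)\}=\int y^TBy\,q_0(y)\,dy-2E\{Z^TBD(Z);Z\in\mathcal B\}+\tilde O(\rho^{3/2}).$$
Here we have centered $y^TBy$ at $\operatorname{tr}B$ before replacing $q$ by $q_0$. The integral equals $\operatorname{tr}B+\tilde O(\rho)$, and the second term is $\tilde O(\rho)$. Taking the supremum over $B$ gives $\|\Sigma(G)-I\|\lesssim\rho$.

Neither $q_0$ nor $\kappa_i$ depends on $G$. With $\xi_i=x_i^TZ$ we have $E(Z\mid\xi_i)=x_i\xi_i/\ell_i$. So, for a matrix $\Sigma_0$ depending only on $X$,
$$\Sigma(G)=\Sigma_0-2\sum\ell_i^{-1}E\{\xi_i\gamma(\xi_i);|\xi_i|\le a\}\,x_ix_i^T+\tilde O(\rho^{3/2}).$$
Subtract this from the same formula for $G^*$. On $[-a,a]$,
$$\gamma^*-\gamma=2(G^*-G)\{1+\tilde O(h^2)\}=2(G^*-G)+\tilde O(h^2\eta).$$
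The last term contributes $\tilde O(h\rho)$, since $\|\sum c_ix_ix_i^T\|\le d^{1/2}\max|c_i|$. Removing the restriction $|\xi_i|\le a$ then has negligible effect. Finally, integration by parts gives $\ell_i^{-1}E\{\xi_i(G^*-G)(\xi_i)\}=\int\phi_{h_i}\,d(G^*-G)$. □

Our last lemma describes the residuals. Let $H$ now be the interpolated set, and let $\mathcal F$ be generated by $H$, $\hat b$ and the signs $s_j$ of the nonzero residuals.

**LEMMA 4.5.** *The distribution $F$ is regular, and so is $F^*$ with probability tending to 1. Given $\mathcal F$, the nonzero residuals are independent. The average $\bar f$ of their conditional densities satisfies, uniformly in $0<|e|\le2a$,*
$$\bar f(e)=f(e)+\alpha\operatorname{sgn}e+\tfrac12h^2\{1+f''(0)\}+o_p(\eta),\tag{4.15}$$
*where $\alpha=O_p(h^2)$ does not depend on $e$.*

PROOF. On $[-2a,2a]$, the function $2f-1$ is $\tilde O(h)$ in Case I and $\tilde O(h^2)$ in Case II. Hence $F$ is regular, and (4.13) holds.

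Put $t=X\hat b$ and $M=2F-1$. Condition (4.10) involves the errors outside $H$ only through the $s_j$. Given $\mathcal F$, the $\hat\varepsilon_j$ for $j\notin H$ are therefore independent, with densities $2f(t_j+e)/\{1-s_jM(t_j)\}$ on $s_je>0$. With $s=\operatorname{sgn}e$,
$$\bar f(e)=\frac1{n-d}\sum_{j\notin H}(1+ss_j)\frac{f(t_j+e)}{1-sM(t_j)}.$$
For $|t_j|\le a$ and $|e|\le2a$, the last ratio equals
$$f(e)+c_1(e)t_j+\tfrac12\{1+f''(0)+3sf'(0)+o(1)\}t_j^2,$$
where $c_1$ is bounded.

In the following, sums are over $j\notin H$. Multiplying (4.10) by $v$ and by $\hat b$, and using (4.3), we obtain $|\sum s_j|\le d$ and $|\sum s_jt_j|\lesssim dh$ with probability tending to 1. By (4.3) and (4.13),
$$\sum t_j=O_p(n^{1/2})+\tilde O(dh),\qquad \sum t_j^2=d+O_p(d^{1/2})+\tilde O(dh^2),\qquad \sum s_jt_j^2=O_p(d).$$
In Case II we have $f'(0)=0$ and $n^{-1/2}=o(\eta)$. The terms involving $\sum s_j$ and $\sum s_jt_j^2$ give $\alpha\operatorname{sgn}e+o_p(h^2)$, and (4.15) follows. In Case I the same bounds give $\bar f-f=O_p(h^2+n^{-1/2})=o_p(\eta)$, so (4.15) holds with $\alpha=0$.

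Apply Bernstein's inequality, given $\mathcal F$, to intervals with endpoints on a grid of mesh $n^{-1}$. By monotonicity, with probability tending to 1,
$$\Big|\tilde F(I)-\int_I\bar f\Big|\lesssim(|I|/n)^{1/2}+n^{-1}\qquad\text{for all }I\subseteq[-2a,2a].$$
Together with (4.1) and (4.15), this gives (4.11) for $\tilde F$. Also $|2\tilde F(0)-1|\le d/(n-d)$, and the moment condition holds because $|\hat\varepsilon_j|\le|\varepsilon_j|+a$. Finally, $\hat F$ equals $(1-h^2)\tilde F$ plus an atom of mass $h^2$ at 0. In Case I we have $h^2\le h\eta$, so $\hat F$ is regular too. □

PROOF OF THEOREM 3.1. Apply Lemma 4.4 with $G=F$ and $G^*=F^*$. That lemma holds for all regular distributions at once, so the dependence of $F^*$ on the design and the data causes no difficulty. Since $2/f(0)=4$, formula (4.12) is (3.1). With probability tending to 1 we have $\|R\|\lesssim\rho^{3/2}$, and so $\|R\|=o_p(\rho)$. □

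PROOF OF THEOREM 3.2. In the rescaled coordinates, $\sigma^2(G)$ is proportional to $\operatorname{tr}\{B\Sigma(G)\}$, where $B$ is nonnegative definite with trace 1. We first show that $\operatorname{tr}(BR)=o_p(\eta)$.

For the fitted values, $B=I/d$ and $|\operatorname{tr}(BR)|\le d^{-1/2}\|R\|=o_p(\eta)$. For the $k$th coefficient, in the original coordinates,
$$\operatorname{tr}(BR)=R_k\equiv(\Omega^{1/2}R\Omega^{1/2})_{kk}/\Omega_{kk}.$$
By (4.2), $\sum R_k^2=O_p(\|R\|^2)=o_p(d\eta^2)$. The covariates are exchangeable, and hence so are $R_2,\dots,R_d$. For each $c>0$,
$$P(|R_2|>c\eta)\le E\min\Big\{1,\ \frac{\sum R_k^2}{(d-1)c^2\eta^2}\Big\}\to0.$$

Put $K=\sum(x_i^TBx_i)\phi_{h_i}$, which is an even probability density. Theorem 3.1 now gives
$$\frac{\sigma^2(F^*)}{\sigma^2(F)}-1=\{1+o_p(1)\}\Big\{-4\int K\,d(F^*-F)+o_p(\eta)\Big\}.\tag{4.16}$$
By Lemma 4.1, $h_i/h\to1$ uniformly in $i$, in probability. Hence $\sup K=K(0)\sim(2\pi)^{-1/2}h^{-1}$ and $\int K^2\sim(2\pi^{1/2}h)^{-1}$. Outside $[-2a,2a]$, $K$ is negligible.

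Given $\mathcal F$, the quantity $\int K\,d\tilde F$ is an average of $n-d$ independent terms. These are of size $O(h^{-1})$ and have bounded means. The conditional variance of the average is asymptotic to $\frac12n^{-1}\int K^2$, that is, to $(4\pi^{1/2}nh)^{-1}$. Since $nh=(nd)^{1/2}\to\infty$, Lindeberg's condition holds.

The conditional mean is $\int K\bar f$. The term in $\operatorname{sgn}e$ in (4.15) integrates to zero against $K$. Therefore
$$-4\int K\,d(\tilde F-F)=2\pi^{-1/4}(nd)^{-1/4}N-2h^2\{1+f''(0)\}+o_p(\eta),$$
where $N$ is asymptotically $N(0,1)$. On the original scale of the errors, $f''(0)$ is replaced by $f''(0)/\{8f(0)^3\}$. With (4.16), this proves (3.3).

In Case I we have $h^2=o(\eta)$, and
$$\int K\,d(\hat F-F)=(1-h^2)\int K\,d(\tilde F-F)+h^2\Big\{K(0)-\int K\,dF\Big\}.$$
The last term is asymptotic to $(2\pi)^{-1/2}h$. It contributes $-(8/\pi)^{1/2}h$ to (4.16), which proves (3.2). □
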